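# The Critical Mesh Ratio for Regularization by Projection and its Consequences for a Newton Method with Finite Element Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaltenbacher's convergence theorem for the frozen projection–regularized Newton method under the tangential cone condition requires a uniform bound on $AA_n^\sharp$, where $A_n^\sharp$ is the dual least squares inverse. She verifies this bound for a model problem on uniform grids. We determine how far it extends to graded grids in one dimension. For her model operator it holds for all grids whose neighbouring elements, counted cyclically, differ in length by a factor of at most $\rho$ if and only if $\rho<\rho_*\approx1.3898$. Local bisection can make the norm grow exponentially. Already at $\rho=\rho_*$ we construct nested grids and a quadratic forward operator that satisfy all other hypotheses of the theorem, and for which the iteration diverges with exact data. For periodic smoothing of order $p$ and splines of order $k$ we find the exact critical ratio when $k\le p$. When $k>p$ we give two bounds whose logarithms agree up to a relative error exponentially small in $k+p$.

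**Key words.** Nonlinear ill–posed problems, dual least squares method, graded grids, spline interpolation, total positivity

**AMS(MOS) Subject Classifications:** 65J15, 65J20, 41A15, 15B48

## 1 Introduction

Recovering a coefficient in a differential equation leads to an ill–posed equation $F(a)=y$ between Hilbert spaces $X$ and $Y$. Let $a^\dagger$ be a solution, let $A$ approximate $F'(a^\dagger)$, and let $Y_0\subseteq Y_1\subseteq\dots$ be finite element spaces with dense union in $Y$. The dual least squares inverse $A_n^\sharp$ (cf. [11]) assigns to $w\in Y$ the element $a\in V_n:=A^*Y_n$ with $Aa-w\perp Y_n$. The frozen Newton method of Kaltenbacher [6] is

$$a_{n+1}=a_n-A_n^\sharp(F(a_n)-y).\tag{1}$$

Theorem 1, part 1, of [6] proves its local convergence under three groups of hypotheses. The first restricts the nonlinearity in a ball around $a_0$, with a small $\eta$:

$$\begin{gathered}\|F(\bar a)-F(a)-F'(a)(\bar a-a)\|\le\eta\|F(\bar a)-F(a)\|,\\ A=RF'(a^\dagger),\qquad\|R-I\|\le\eta .\end{gathered}\tag{2}$$

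The second asks for uniformly stable bases of the $Y_n$ and for mesh sizes $h_n\to0$ with

$$1\le\frac{h_n}{h_{n+1}}\le C,\qquad \|A^*\psi\|\ge ch_n^p\|\psi\|\ \ (\psi\in Y_n),\qquad\|AP_{V_n^\perp}(a_0-a^\dagger)\|=o(h_n^p).\tag{3}$$

The third is the stability condition

$$\sup_n\|AA_n^\sharp\|<\infty,\tag{4}$$

which for stable bases is equivalent to condition (25) of [6].

In [6], (4) is verified for linear elements on uniform grids. Adaptive refinement is proposed as an extension, with the caution that the first condition in (3) must limit its speed. We show that the spatial grading is a separate obstruction, and we locate it exactly. It is invisible for a linear equation $Aa=y$ with exact data, where the method converges for all nested spaces with dense union. For the later linear theory see [4].

Our analysis leads to the question of when derivatives of interpolating splines are bounded, which is surveyed in [16]. For the two middle derivatives in the maximum norm no mesh restriction is needed, by Shadrin's theorem [15] and Volkov's complement to it. Sharp local mesh ratios are known for cubic splines (see [1], and the work of Zmatrakov described in [16]). The closest result for general degree is due to Friedland and Micchelli [3], who use oscillation matrices to treat the admissible ratio for function values. For derivatives, Volkov obtained divergence on geometric grids (see [16]), and Shadrin [14] gave sufficient mesh conditions.

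Null splines, their transfer matrix [2], [10], and geometric counterexamples are therefore classical. What is new, to our knowledge, is that geometric grids are the worst ones for about half of all derivative orders, in every odd degree and every $L^q$, together with the consequences for (1).

Section 2 contains the general results, Section 3 treats the model problem of [6], and Section 4 lists numerical values. Three technical proofs are deferred to the Appendix. Constants $c,C>0$ may depend on the orders and on the bound for the mesh ratio, but not on the grid.

## 2 The critical mesh ratio. Stability and divergence analysis

A grid $\Delta$ on $\mathbb T=\mathbb R/\mathbb Z$ has nodes $x_i$, with $x_0=0$, and element lengths $\ell_i=x_{i+1}-x_i$, extended periodically. We put $t_i=\log(\ell_i/\ell_{i-1})$ and write $\Delta\in\mathcal M_\rho$ if $|t_i|\le\log\rho$ for all $i$. Splines have maximal smoothness. We use the local stability of B-splines and the local estimates for quasi-interpolants [13] without further comment.

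For integers $k,p\ge1$ let

$$X=H^p(\mathbb T),\qquad\|a\|_X^2=\Big(\int a\Big)^2+\|a^{(p)}\|_{L^2}^2,\qquad Y=L^2(\mathbb T),$$

and let $A:X\to Y$ be the embedding. Let $Y_\Delta$ be the periodic splines of degree $k-1$, and put $Q_\Delta=AA_\Delta^\sharp$.

The space $AA^*Y_\Delta$ consists of the periodic splines of degree $k+2p-1$, and $Q_\Delta$ projects onto it along $Y_\Delta^\perp$. Put $m=k+p$ and $d=2m-1$, and let $I_\Delta$ denote periodic spline interpolation of degree $d$ at the nodes. For $\psi\in Y_\Delta$, the derivative $\psi^{(k)}$ is a combination of point masses at the nodes. Hence $(I_\Delta f-f)^{(k)}\perp Y_\Delta$, and

$$Q_\Delta1=1,\qquad Q_\Delta f^{(k)}=(I_\Delta f)^{(k)}.\tag{5}$$

We therefore study $I_\Delta$ for arbitrary $m\ge2$.

A *null spline* $U$ of degree $d$ is one that vanishes at all nodes. On the $i$-th element it has the form $\sum_{j=1}^{d-1}\alpha_{i,j}(\tau^j-\tau^d)$, where $\tau=(x-x_i)/\ell_i$. Matching derivatives shows that $\xi_i=(-1)^i\ell_i^{-d/2}\alpha_i\in\mathbb R^{2m-2}$ satisfies

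$$\xi_i=B(t_i)\xi_{i-1},\qquad B(t)=\operatorname{diag}(e^{(l-d/2)t})\,G,\qquad G_{lj}=\binom dl-\binom jl .$$

We need the following properties of these matrices; see [12] for the facts on total positivity.

- The minor $G[I,J]$ equals the minor of the Pascal matrix $\big(\binom jl\big)$ with rows $\{0\}\cup I$ and columns $J\cup\{d\}$. So $G$ is totally nonnegative, and its entries are positive.
- For null splines $U,V$, the expression $\sum_{j=0}^d(-1)^jU^{(j)}V^{(d-j)}$ is constant. So $B(t)$ preserves the nondegenerate skew form $\sum_j(-1)^jj!(d-j)!\,\xi_j\xi'_{d-j}$.

Thus all products of the $B(t)$ are oscillation matrices. Their eigenvalues are positive and simple, and come in reciprocal pairs. Write the eigenvalues of $B(t)$ as $e^{\pm\gamma_j(t)}$ with $0<\gamma_1<\dots<\gamma_{m-1}$, and put

$$\gamma=\gamma_1,\qquad\Psi=\gamma_1+\dots+\gamma_{m-1}.$$

**Lemma 1.** *The $\gamma_j$ are even functions. For $\theta\ge1$ the equation*

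$$\sum_{l=0}^d(-1)^l\binom dl\frac1{\rho^l+\rho^{d/2-\theta}}=0\tag{6}$$

*has a smallest root $\rho(m,\theta)>1$. Its logarithm $T_*$ satisfies $\gamma(T_*)=\theta T_*$, and $\gamma(t)>\theta t$ for $0\le t<T_*$.*

**Lemma 2.** *If $\theta\ge m/2$, then $\Psi'(t)\le\theta$ for $0\le t\le T_*$.*

*Proofs.* See the Appendix.

For $\mathbf t=(t_1,\dots,t_N)$ let $Z_r(\mathbf t)$ be the sum of the principal minors of order $r$ of $B(t_N)\cdots B(t_1)$, with $Z_0=1$. Up to a factor between $1$ and $\binom{2m-2}r$, it is the product of the $r$ largest eigenvalues. Reciprocity gives $Z_{m-2}=Z_m$. Stability will follow from the estimate

$$\frac{Z_m(\mathbf t)}{Z_{m-1}(\mathbf t)}\le Ce^{-cN-\theta|t_1+\dots+t_N|}\qquad\text{for all }N\text{ and all }\mathbf t\in[-T,T]^N.\tag{7}$$

The next lemma is the main step. It compares arbitrary grids with geometric ones.

**Lemma 3.** *If $\theta\ge m/2$ and $0\le T<\log\rho(m,\theta)$, then (7) holds.*

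*Proof.* By the Cauchy–Binet formula,

$$Z_r(\mathbf t)=\sum_{I_1,\dots,I_N}\ \prod_{i=1}^Ne^{t_iw(I_i)}G[I_i,I_{i-1}],\qquad w(I)=\sum_{j\in I}(j-d/2),$$

where $I_0=I_N$ and the $I_i$ run over increasing $r$-tuples. So $\log Z_r$ is convex (cf. [8]) and invariant under cyclic shifts.

It is also supermodular, that is, $Z_r(\mathbf t)Z_r(\mathbf t')\le Z_r(\mathbf t\vee\mathbf t')Z_r(\mathbf t\wedge\mathbf t')$. To see this, factor $G$ into nonnegative bidiagonal matrices [12] and expand again. A minor of a bidiagonal matrix $b$ is $\prod_a b_{i_aj_a}$, which is log-supermodular on the lattice of pairs of increasing tuples. The factor $e^{tw(I)}$ is log-supermodular in $(t,I)$. Products and marginal sums of log-supermodular functions are log-supermodular [7], which gives the claim.

Now take the $N$ cyclic shifts of $\mathbf t$. Their average is the constant vector with entry $\bar t=N^{-1}\sum t_i$. Sorting them coordinatewise, by repeatedly replacing two vectors with their minimum and maximum, produces the constant vectors with entries $t_1,\dots,t_N$. (This is Lorentz's rearrangement argument [9].) Therefore

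$$Z_r(\bar t,\dots,\bar t)\le Z_r(\mathbf t)\le\prod_{i=1}^NZ_r(t_i,\dots,t_i)^{1/N}.$$

On constant vectors, $Z_{m-1}\asymp e^{N\Psi}$ and $Z_m\asymp e^{N(\Psi-\gamma)}$. Letting $N\to\infty$ shows that the even functions $\Psi$ and $\Psi-\gamma$ are convex. With Lemma 2 we obtain

$$Z_m(\mathbf t)\le Ce^{N(\Psi(T)-\gamma(T))},\qquad Z_{m-1}(\mathbf t)\ge e^{N\Psi(|\bar t|)}\ge e^{N(\Psi(T)-\theta(T-|\bar t|))}.$$

This is (7) with $c=\gamma(T)-\theta T>0$. □

A different argument gives a slightly weaker conclusion without the restriction $\theta\ge m/2$.

**Lemma 4.** *Let $m=k+p$ with integers $k,p\ge1$, and define $\rho_0(k,p)=e^{T_0}$ by*

$$\sum_{j=1}^{2p}\arctan\frac{(k+j-\frac12)T_0}\pi=\frac\pi2 .$$

*Then (7) holds for $\theta=p$ and $0\le T<T_0$. Moreover, $\log\rho(m,p)\le\big(1+O((19/27)^m)\big)T_0$ as $m\to\infty$, uniformly in $k$.*

*Proof.* See the Appendix.

In the next two lemmas, let $1\le k\le d$ and $1\le q\le\infty$, and put

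$$s=k-1/q,\qquad\theta=|d/2-s|.$$

**Lemma 5.** *If (7) holds, then $\|(I_\Delta f)^{(k)}\|_{L^q}\le C\|f^{(k)}\|_{L^q}$ for all $\Delta\in\mathcal M_{e^T}$.*

*Proof.* Some power of $G$ has only positive minors. By Cauchy–Binet and compactness, the products of that many factors $B(t_i)$, $|t_i|\le T$, have all their minors in an interval $[c,C]$. Splitting off such a product at each end shows that, for large $N$, every minor of order $r$ of $B(t_N)\cdots B(t_1)$ is comparable to $Z_r(\mathbf t)$.

Let $\xi_0=\Pi^-\xi_{-N}$ and $\xi_N=\Pi^+\xi_0$ for two products of length $N$, and put $r=m-1$. Let $E$ consist of the first $r$ rows of $\Pi^+$, and split $\Pi^-=(K,K')$ into two blocks of $r$ columns. If $g$ is the first half of $\xi_N$ and $g'$ the second half of $\xi_{-N}$, then

$$\xi_0=K(EK)^{-1}g+\big(K'-K(EK)^{-1}EK'\big)g',\qquad\det(EK)\ge cZ_r^+Z_r^-.$$

Multiply the two coefficient matrices by $\det(EK)$.

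- An entry of the first becomes $\det(\tilde EK)$, where one row of $E$ has been replaced by a unit vector. It is $O(Z_{r-1}^+Z_r^-)$.
- An entry of the second becomes $\det(\hat E\hat K)$, where a unit row is appended to $E$ and a column of $K'$ to $K$. It is $O(Z_r^+Z_{r+1}^-)$.

For $\zeta_i=\ell_i^{d/2-s}\xi_i$, estimate (7) now gives

$$|\zeta_0|\le Ce^{-cN}(|\zeta_{-N}|+|\zeta_N|).\tag{8}$$

Fix $N$ so that the factor on the right is at most $1/4$.

Let $V$ be a periodic spline quasi-interpolant of $f$ of degree $d$, and put $\delta_i=(f-V)(x_i)$. Then

$$\|V^{(k)}\|_{L^q}+\|(\ell_i^{-s}\delta_i)\|_{\ell^q}\le C\|f^{(k)}\|_{L^q},$$

with sequence norms taken over one period. On the $i$-th element write

$$I_\Delta f-V=\delta_i+(\delta_{i+1}-\delta_i)\tau^d+\sum_j\alpha_{i,j}(\tau^j-\tau^d).$$

The vectors $\zeta_i=(-1)^i\ell_i^{-s}\alpha_i$ satisfy the null spline recursion up to errors $O(\ell_i^{-s}(|\delta_i|+|\delta_{i+1}|))$. Applying (8) to the exact solution through $\zeta_i$ yields

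$$|\zeta_i|\le\tfrac14(|\zeta_{i-N}|+|\zeta_{i+N}|)+C\sum_{|j-i|\le N}\ell_j^{-s}|\delta_j|.$$

Take $\ell^q$ norms and absorb the first term. This finishes the proof, because the $L^q$ norm of $(I_\Delta f-V)^{(k)}$ on the $i$-th element is at most $C\big(|\zeta_i|+\ell_i^{-s}(|\delta_i|+|\delta_{i+1}|)\big)$. □

**Lemma 6.** *Let $\theta\ge1$. Let $J$ be a union of $D$ consecutive elements whose lengths increase by the factor $\rho(m,\theta)$. For $D$ large enough there is a smooth $f\ne0$ such that $f$ and $I_\Delta f$ are supported in the interior of $J$ and*

$$\|(I_\Delta f)^{(k)}\|_{L^q}\ge cD\|f^{(k)}\|_{L^q}.$$

*Proof.* Write $\rho=\rho(m,\theta)$. After an affine change of variable, the nodes in $J$ are $\rho^0,\dots,\rho^D$. By Lemma 1, $\rho^{s-d/2}$ is an eigenvalue of $B(\log\rho)$. So the grid $(\rho^i)_{i\in\mathbb Z}$ carries a null spline $U_*\neq0$ with $U_*(\rho x)=-\rho^sU_*(x)$. Up to a factor, its B-spline expansion is $\sum_i(-\rho^s)^iN_i$.

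The $L^q$ norm of $U_*^{(k)}$ is the same on every element. It is positive, because $U_*$ is not a polynomial.

Take a Lipschitz function $\varphi$ supported in $[\frac14,\frac34]$ and equal to $1$ on $[\frac13,\frac23]$, and put $U=\sum_i\varphi(i/D)(-\rho^s)^iN_i$. Then $\|U^{(k)}\|_{L^q}\ge cD^{1/q}$. Since $U_*$ vanishes at the nodes, $|U(\rho^i)|\le C\rho^{is}/D$.

Let $f$ interpolate these values by disjoint bumps scaled to the local element length. Then $I_\Delta f=U$ and $\|f^{(k)}\|_{L^q}\le CD^{1/q-1}$. □

A stretch as in Lemma 6, followed by its mirror image, is a grid in $\mathcal M_{\rho(m,\theta)}$. In (5) we have $q=2$ and $\theta=p$, so $\theta\ge m/2$ means $k\le p$. Lemmas 3–6 therefore prove the following theorem.

**Theorem 1.**

1. *Let $m\ge2$, $1\le k\le2m-1$ and $1\le q\le\infty$, and assume $\theta:=|m-\frac12-k+\frac1q|\ge m/2$. Periodic spline interpolation of degree $2m-1$ is bounded in the seminorm $\|f^{(k)}\|_{L^q}$, uniformly on $\mathcal M_\rho$, if and only if $\rho<\rho(m,\theta)$.*

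2. *Let $\rho_*=\rho(k+p,p)$. If $1\le k\le p$, then*
$$\sup_{\Delta\in\mathcal M_\rho}\|Q_\Delta\|<\infty\iff\rho<\rho_* .$$

3. *For all $k,p\ge1$ this supremum is finite if $\rho<\rho_0(k,p)$ and infinite if $\rho\ge\rho_*$. Here $\log\rho_*/\log\rho_0=1+O((19/27)^{k+p})$.*

We now show that at $\rho_*$ the Newton method itself fails.

**Theorem 2.** *Let $k,p\ge1$, $a_0=0$ and $a^\dagger\in X\setminus\{0\}$. There are nested grids $\Delta_n\in\mathcal M_{\rho_*}$, with maximal element length tending to zero, that have the following properties.*

1. *Condition (3) holds, with $h_n$ the smallest element length.*

2. *For every $\eta>0$ and every ball $\mathcal B$ around $0$ containing $a^\dagger$, there is a continuous quadratic map $F:X\to Y$ with $F'(a_0)=A$ that satisfies (2) on $\mathcal B$, and for which the iterates (1) with $y=F(a^\dagger)$ obey*
$$\|a_n-a^\dagger\|^{1/n}\to\infty.$$

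*One also has $F'(\bar a)=R_a^{\bar a}F'(a)$ on $\mathcal B$, with $\|R_a^{\bar a}-I\|\le\eta\|\bar a-a\|$.*

The normed B-splines are uniformly stable bases, and $a^\dagger$ may be arbitrarily small and smooth. So (4) is the only hypothesis that is violated.

*Proof.* **The grids.** Put $\rho=\rho_*$ and $z^\dagger=Aa^\dagger$. Let $\Delta_{-1}$ be uniform with $L\ge2\rho/(\rho-1)$ elements. Take $L$ so large that some $\psi_*\in Y_{\Delta_{-1}}$ has $\langle z^\dagger,\psi_*\rangle=1$. Let $D_n\to\infty$ be integers, large enough for Lemma 6, with $D_{n+1}-D_n\in\{0,1\}$.

Set $H_n=L^{-n-2}$ and $J_n=[L^{-n-1},2L^{-n-1}]$. These intervals are disjoint. Inductively, $J_n$ is an element of $\Delta_{n-1}$, and its two neighbours have the same length as $J_n$.

To obtain $\Delta_n$, cut each element except $J_n$ into $L$ equal parts. Cut $J_n$ into pieces proportional to

$$1,\rho^{-1},\dots,\rho^{-D_n},\rho^{-D_n},\dots,\rho^{-1},1,\dots,1,$$

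where the number of final ones is chosen so that the sum lies in $[L,L+1)$. The outer pieces then have length in $(H_n/\rho,H_n]$. Hence $\Delta_n\in\mathcal M_\rho$, its largest element has length $H_n$, and

$$H_n\rho^{-D_n-1}\le h_n\le H_n\rho^{-D_n}.$$

This gives the first condition in (3).

For the second, multiply $\psi\in Y_\Delta$ on each element by $(\tau(1-\tau))^p$. The result $a\in X$ vanishes at the nodes and satisfies $\langle Aa,\psi\rangle\ge c\|\psi\|^2$ and $\|a\|_X\le C(\min\ell_i)^{-p}\|\psi\|$. Thus

$$\|A^*\psi\|\ge c(\min\ell_i)^p\|\psi\|.\tag{9}$$

For the third, note that $AP_{V_n^\perp}a^\dagger$ is orthogonal to $Y_n$, so it has a zero in the support of each B-spline. Rolle's theorem and Poincaré's inequality give

$$\|AP_{V_n^\perp}a^\dagger\|\le CH_n^p\,\omega(H_n),\qquad\omega(H):=\sup_{\max\ell_i\le H}\operatorname{dist}(a^\dagger,A^*Y_\Delta).$$

Since $A^*$ has dense range, $\omega(H)\to0$ as $H\to0$. We let $D_n$ grow so slowly that $\rho^{pD_n}\omega(H_n)\to0$.

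**The operator.** Write $Q_n=Q_{\Delta_n}$. Lemma 6 and (5) provide unit vectors $u_n,v_n\in L^2$, supported in $J_n$, with

$$Q_nu_n=K_nv_n,\qquad K_n\ge cD_n.$$

Each $u_n$ is the $k$-th derivative of a function supported inside one element of $\Delta_{n-1}$. Hence $u_n\perp Y_{\Delta_j}$ and $Q_ju_n=0$ for $j<n$.

Put $v_{-1}=z^\dagger/\|z^\dagger\|$. For $\varepsilon>0$ and signs $\sigma_n$ still to be chosen, define

$$Sw=\varepsilon\sum_{n\ge0}\sigma_n\langle w,v_{n-1}\rangle u_n,\qquad F(a)=Aa+\langle Aa,\psi_*\rangle SAa .$$

Disjointness of the supports gives $\|S\|\le2\varepsilon$. We have $F'(a)=R_aA$ with

$$R_aw=w+\langle Aa,\psi_*\rangle Sw+\langle w,\psi_*\rangle SAa.$$

Here $R_0=I$ and $\|R_{\bar a}-R_a\|\le4\varepsilon\|\psi_*\|\|A\|\|\bar a-a\|$. Also $F(\bar a)-F(a)=R_{(a+\bar a)/2}A(\bar a-a)$. For small $\varepsilon$ this yields all the stated conditions on $F$, whatever the signs.

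**Divergence.** Let $z_n=Aa_n$ and $e_n=z_n-z^\dagger$. Nestedness gives $Q_nz_n=z_n$, so

$$z_{n+1}=Q_nz^\dagger-Q_nS\big(\langle z_n,\psi_*\rangle z_n-z^\dagger\big).$$

The range of $S$ is orthogonal to $\psi_*$, and $Q_n$ preserves inner products with $\psi_*$. Hence $\langle z_n,\psi_*\rangle=1$ for $n\ge1$. Since $z_0=0$, we get for all $n\ge0$

$$e_{n+1}=(Q_n-I)z^\dagger-Q_nSe_n.$$

The operator $Q_nS$ involves only $\sigma_0,\dots,\sigma_n$. Therefore

$$\langle e_{n+1},v_n\rangle=\beta_n-\varepsilon\sigma_nK_n\langle e_n,v_{n-1}\rangle,$$

where $\beta_n$ and $e_n$ depend only on $\sigma_0,\dots,\sigma_{n-1}$. Choose $\sigma_n$ so that the two terms do not have opposite signs. Then $\|e_n\|\ge\varepsilon^nK_0\cdots K_{n-1}\|z^\dagger\|$, and $K_n\to\infty$ gives the assertion. □

## 3 The model problem

Section 3 of [6] concerns the identification of $a$ in $-(au_x)_x=0$ on $(0,1)$. Up to a constant factor, the frozen derivative $A_0$ maps $b\in H_0^1(0,1)$ to the solution of $-v''=b'$, $v(0)=v(1)=0$. The map $b\mapsto v$ is an isometry onto

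$$X^0=\{v\in H^2(\mathbb T):v(0)=0\},\qquad\|v\|_{X^0}=\|v''\|_{L^2}.$$

So we may regard $A_0$ as the embedding of $X^0$ into $L^2$. Because it couples the two end points, we continue to count the first and last elements as neighbours.

The finite element space is spanned by the hat functions $\psi_j$, $j\ne0$, where $\psi_j(x_j)=1$. Let $Q_\Delta^0$ be the corresponding operator $A_0A^\sharp_\Delta$.

**Corollary 1.** *Let $\rho_*=\rho(4,2)$ be the smallest root greater than $1$ of*

$$\sum_{l=0}^7(-1)^l\binom7l\frac1{\rho^l+\rho^{3/2}}=0.$$

*Then $\sup_{\Delta\in\mathcal M_\rho}\|Q_\Delta^0\|<\infty$ if and only if $\rho<\rho_*$. Theorem 2 holds for $A_0$, with $k=p=2$.*

*Proof.* For $f$ as in Lemma 6, $(I_\Delta f)''$ is a quintic spline that vanishes near $0$. It lies in $A_0A_0^*\operatorname{span}\{\psi_j:j\neq0\}$, so it equals $Q_\Delta^0f''$. The lower bound, (9), and the proof of Theorem 2 therefore carry over.

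Now let $\rho<\rho_*$, and let $Q_\Delta$ be the periodic operator with $k=p=2$. By (9) we may assume that there are at least twelve elements. For $y\in L^2$ put $v=Q_\Delta y$ and $z=Q_\Delta^0y-v$. By Theorem 1 it suffices to prove $\|z\|\le C\|v\|$.

Let $\ell=\ell_0$, and let $\Omega$ consist of the five elements on each side of $0$. Inverse and Poincaré inequalities give

$$|v(0)|+\ell^4|v''''(0)|\le C\ell^{-1/2}\|v\|,$$

$$\|g\|_{L^2(\Omega)}\le C\big(\ell^2\|g''\|+\ell^{1/2}|g(0)|\big)\qquad(g\in H^2(\mathbb T),\ g\perp\psi_1).$$

Choose a scaled bump $\tilde z$ at $0$ that is orthogonal to linear functions on both adjacent elements, with $\tilde z(0)=-v(0)$ and $\|\tilde z''\|\le C\ell^{-2}\|v\|$. Then $w=z-\tilde z$ belongs to $X^0$ and is orthogonal to all $\psi_j$, $j\ne0$. Consequently

$$\langle(Q_\Delta^0y)'',w''\rangle=0,\qquad\langle v'',w''\rangle=v''''(0)\langle\psi_0,w\rangle.$$

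It follows that

$$\|w''\|^2=-v''''(0)\langle\psi_0,w\rangle-\langle\tilde z'',w''\rangle\le C\ell^{-2}\|v\|\|w''\|,$$

and hence $\|z\|_{L^2(\Omega)}\le C\|v\|$.

On $[0,1]$, $z$ is a quintic spline. Write $z=z_1+z_2$, where $z_1$ collects the B-splines with a multiple knot at $0$ or $1$. Then $\|z_1\|\le C\|z\|_{L^2(\Omega)}$. The remainder $z_2$ is a periodic quintic spline, so $Q_\Delta z_2=z_2$.

Let $P$ be the orthogonal projection onto $Y_\Delta$. Only the moment of $z$ against $\psi_0$ can be nonzero, so $\|Pz\|\le C\|z\|_{L^2(\Omega)}$. Since $Q_\Delta=Q_\Delta P$,

$$\|z_2\|\le\|Q_\Delta\|(\|Pz\|+\|z_1\|)\le C\|v\|.\qquad\square$$

For ordinary local bisection the growth is exponential.

**Corollary 2.** *Start from a uniform grid of width $H$ that contains the node $\frac12$, and bisect the two elements adjacent to $\frac12$, $D$ times in succession. If $DH$ is below a suitable absolute constant, then*

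$$\|Q_\Delta^0\|\ge c\,(5/\sqrt8)^D.$$

*Proof.* The sum $\sum_l(-1)^l\binom7l/(2^l+x)$ equals $0.00072\ldots$ at $x=5$ and $-0.00132\ldots$ at $x=6$. By (10) in the Appendix, $B(\log2)$ has an eigenvalue in $(5\cdot2^{-7/2},1)$. So it has at least four eigenvalues above $5\cdot2^{-7/2}$. In $\mathbb R^6$, the span of their eigenvectors meets the three-dimensional stable subspace of $G$ in some $\xi_0\ne0$.

Consider the null spline determined by $\xi_0$ on the grid with $\ell_{-i}=2^{-i}H$ and $\ell_i=H$ for $i\ge0$. Normalize $\zeta_i=\ell_i^2\xi_i$ by $|\zeta_0|=1$. Then

$$|\zeta_{-i}|\le C(\sqrt8/5)^i,\qquad|\zeta_i|\le Ce^{-ci}\qquad(i\ge0).$$

Let $U$ retain those B-splines that are supported between the nodes $-D$ and $MD$, where $M$ is a large fixed integer. For small $DH$ this stretch occurs in $\Delta$ to the right of $\frac12$.

For large $D$ we have $\|U''\|\ge c$, and $U$ vanishes at all nodes except a bounded number at either end. Interpolation by bumps, as in Lemma 6, gives $f$ with $Q_\Delta^0f''=U''$ and $\|f''\|\le C(\sqrt8/5)^D$. For bounded $D$ use $\|Q_\Delta^0\|\ge1$. □

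## 4 Numerical values

Table 1 lists rounded values of $\rho_*$ and of the lower bound $\rho_0$. They are not used in the proofs. The third row is the model problem.

Table 1

| $k$ | $p$ | $\rho_0$ | $\rho_*$ |
|---|---|---|---|
| 1 | 1 | 5.065 | 5.275 |
| 1 | 2 | 1.557 | 1.558 |
| 2 | 2 | 1.3897 | 1.3898 |
| 2 | 3 | 1.185 | 1.185 |

## 5 Conclusions and Remarks

For the model operator, hypothesis (4) is automatic on $\mathcal M_\rho$ when $\rho<\rho_*$. When $\rho\ge\rho_*$, the convergence theorem of [6] is false without it. The ratio of the largest to the smallest element in the counterexample may tend to infinity as slowly as one wishes.

Theorem 2 uses the frozen derivative of the model problem together with a constructed nonlinearity. It does not assert divergence for the coefficient problem itself. Under the range invariance condition of [6, Remark 2], hypothesis (4) is not needed.

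For $k>p$ we have not decided whether the critical ratio equals $\rho_*$. We have only shown that it lies in $[\rho_0,\rho_*]$.

## Appendix

Throughout, $\lambda_j=j-\frac12$ for $1\le j\le m$.

*Proof.* (Lemma 1) Let $t\neq0$. Consider the triangular matrix $M_{lj}=e^{(l-d/2)t}\binom jl$, $0\le l,j\le d$. It represents an affine substitution in polynomials, whence

$$(M^i)_{0d}=e^{-dt/2}\big(\sinh(it/2)/\sinh(t/2)\big)^d,\qquad i=0,1,\dots$$

Compute $((z-M)^{-1})_{0d}$ by the Neumann series, and also by Cramer's rule, subtracting the last column of the cofactor from the others. This gives

$$\frac{\det(z+B(t))}{\prod_{l=0}^d(z-e^{(l-d/2)t})}=\frac1{(2\sinh\frac t2)^d}\sum_{l=0}^d\frac{(-1)^{d-l}\binom dl}{z-e^{(l-d/2)t}}.\tag{10}$$

Put $z=e^w$ and insert $(1-e^{-x})^{-1}=\frac12+\sum_{\nu\in\mathbb Z}(x+2\pi i\nu)^{-1}$, summed symmetrically. Carrying out the sum over $l$ gives

$$\prod_{j=1}^{m-1}(2\cosh w+2\cosh\gamma_j)=d!\Big(\frac t{2\sinh\frac t2}\Big)^d\sum_{\nu\in\mathbb Z}\prod_{j=1}^m\frac{2\cosh w-2\cosh\lambda_jt}{(w+2\pi i\nu)^2-\lambda_j^2t^2}.\tag{11}$$

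The right side is even in $t$, and therefore so are the $\gamma_j$.

By (10), equation (6) with $\rho=e^t$ says that $e^{-\theta t}$ is an eigenvalue of $B(t)$. As $\rho\to\infty$,

$$\sum_l(-1)^l\binom dl\frac{\rho^{j-1/2}}{\rho^l+\rho^{j-1/2}}\to(-1)^{j-1}\binom{d-1}{j-1}.$$

These limits have opposite signs for $j=m-1$ and $j=m$. So for large $t$ there is an eigenvalue in $(e^{-t},1)$, that is, $\gamma(t)<t\le\theta t$. Since $\gamma(0)>0$, the assertion follows by continuity. □

For the next two proofs put $w=\theta t+i\pi$ and $u=t/\pi$ in (11), and let $b$ run through the $2m$ numbers $\theta\pm\lambda_j$. Then $\prod_j(\cosh\gamma_j-\cosh\theta t)$ is a positive multiple of $\sum_{l=1,3,\dots}\operatorname{Re}\prod_b(l-ibu)^{-1}$. Define

$$\Phi(t)=\sum_b\arctan(bu),\qquad\mathcal E(t)=\sum_{l=3,5,\dots}\prod_b\Big(\frac{1+b^2u^2}{l^2+b^2u^2}\Big)^{1/2}.$$

Separating the term $l=1$ shows that

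$$\cos\Phi(t)+\mathcal E(t)<0\quad\Longrightarrow\quad T_*<t.\tag{12}$$

*Proof.* (Lemma 2) For $m=2$, the trace of $B(t)$ gives $\cosh\gamma=2\cosh(t/2)$. So $\Psi'=\gamma'<\frac12$.

Let $m\ge3$. We first show that $T_*<t_1:=3/(m\theta)$. The mean of $b$ is $\theta$, and the means of $b^2$ and $b^3$ are at most $\theta^2+m^2/3$ and $\theta(\theta^2+m^2)$. The functions $x-\arctan x$ and $\arctan x-x+x^3/3$ are odd and increasing, so their sums over the numbers $bu$ are nonnegative. Using $\theta\ge m/2\ge3/2$, we find

$$\frac6\pi\ge\Phi(t_1)\ge\frac6\pi\Big(1-\frac5{3\pi^2}\Big)>1.587,\qquad\text{so}\quad\cos\Phi(t_1)<-0.016.$$

At $t_1$ the mean of $b^2u^2$ is below $0.24$. The arithmetic–geometric mean inequality gives

$$\mathcal E(t_1)\le\sum_{l=3,5,\dots}(1.24/l^2)^m<0.003.$$

Thus (12) applies.

Now let $0<t\le t_1$, so that $\lambda_mt\le5/3$. Put

$$\omega_\nu=\omega+2\pi\nu,\qquad W_\nu=\prod_j(\omega_\nu^2+\lambda_j^2t^2)^{-1},\qquad\phi(\omega)=\sum_j\frac{2\lambda_j^2t}{\omega^2+\lambda_j^2t^2}.$$

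The mean of $\log(2\cosh x\pm2\cos\omega)$ over $\omega\in[0,\pi]$ is $|x|$. So (11) with $w=i\omega$ gives

$$\Psi(t)=\log d!+d\log\frac t{2\sinh\frac t2}+t\sum_j\lambda_j+\frac1\pi\int_0^\pi\log\sum_\nu W_\nu\,d\omega .$$

The second term is decreasing in $t$. Moreover $\partial_t\log W_\nu=-\phi(\omega_\nu)$ and $\sum\lambda_j=\frac1\pi\int_0^\infty\phi$. Therefore

$$\Psi'(t)\le\frac1\pi\int_\pi^\infty\phi\,d\omega+\frac1\pi\int_0^\pi\sum_{\nu\ne0}\frac{W_\nu}{W_0}\big(\phi(\omega)-\phi(\omega_\nu)\big)\,d\omega.$$

With $\Lambda=\sum\lambda_j^2<m^3/3$, the first term is at most $2\Lambda t/\pi^2$.

For the second term let $r_j=(\omega^2+\lambda_j^2t^2)/(\omega_\nu^2+\lambda_j^2t^2)$. Then $r_j\le r_m\le1$. Since $\lambda_m^2t^2\le\pi^2/3$, we also have $1-r_j\le\frac43(1-r_m)$. The $\nu$-th summand is thus at most

$$\sum_j\frac{2\lambda_j^2t}{\omega_\nu^2}(1-r_j)\prod_{i\ne j}r_i\le\frac{2\Lambda t}{\omega_\nu^2}\cdot\frac43(1-r_m)r_m^2\le\frac{16}{81}\cdot\frac{2\Lambda t}{\omega_\nu^2}.$$

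As $\int_0^\pi\sum_{\nu\ne0}\omega_\nu^{-2}\,d\omega=1/\pi$, we conclude that

$$\Psi'(t)\le\frac{97}{81}\cdot\frac{2m^2}{\pi^2\theta}\le\frac{97}{81}\cdot\frac8{\pi^2}\,\theta<\theta.\qquad\square$$

*Proof.* (Lemma 4) We may assume $T>0$. Define the monic polynomial $\mathcal R_\theta$ of degree $m$ by

$$\mathcal R_\theta(\omega^2)=\operatorname{Re}\prod_b(\omega+ib).$$

For $\theta=p$, the numbers $b$ are $\pm\lambda_1,\dots,\pm\lambda_k$ and $k+j-\frac12$ for $1\le j\le2p$. So $\Phi$ is concave and increases from $0$ to $p\pi$, with $\Phi(T_0)=\pi/2$.

It follows that $\mathcal R_p$ has $k$ negative and $p$ positive roots. The largest is $z_1=(\pi/T_0)^2$. By concavity of $\Phi$, all others are at most $z_1/9$. Comparing linear factors gives $\mathcal R_p(z)\ge\mathcal R_p'(z_1)(z-z_1)$ for $z\ge0$. Since $T<T_0$, we can fix $\theta'>p$ and $c>0$ such that

$$\mathcal R_{\theta'}(z)>c(z-\pi^2/T^2)\qquad(z\ge0).\tag{13}$$

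Let $\mu(\mathbf t)<1$ be the $m$-th largest eigenvalue of $B(t_N)\cdots B(t_1)$, and put $\Sigma=\sum t_i$. We claim that $\mu(\mathbf t)<e^{-\theta'|\Sigma|}$ on $[-T,T]^N$.

This holds at $\mathbf t=0$. If it failed somewhere, continuity would give equality at some $\mathbf t$, necessarily with $\Sigma\ne0$. Reflecting the grid inverts the eigenvalues and so preserves the spectrum. We may therefore assume $\Sigma>0$.

Repeating $\mathbf t$ periodically defines a grid on $(0,\infty)$ with $x_i=\sum_{j<i}\ell_j$. It satisfies $x_{i+N}=e^\Sigma x_i$ and $x_{i+1}\le e^Tx_i$. The eigenvector gives a null spline $U\neq0$ for which

$$v(y)=e^{(\theta'-d/2)y}U(e^y)$$

has period $2\Sigma$.

The distribution $\prod_b(\partial_y-b)v$, with $b=\theta'\pm\lambda_j$, consists of point masses at the points $\log x_i$, where $v$ vanishes. Pairing it with $v$ gives, in terms of Fourier coefficients,

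$$\sum_\omega\mathcal R_{\theta'}(\omega^2)|\hat v(\omega)|^2=0.$$

On the other hand, consecutive points $\log x_i$ are at most $T$ apart. Wirtinger's inequality gives $\sum_\omega(\omega^2-\pi^2/T^2)|\hat v(\omega)|^2\ge0$. This contradicts (13) and proves the claim.

Next, $\mu^2$ is the ratio of the second to the first eigenvalue of the $(m-1)$-th compound of the product. Blocks of a fixed number of factors have compounds with entries in $[c,C]$, as in the proof of Lemma 5. The eigenvalue ratio is bounded by Birkhoff's contraction coefficient, which is submultiplicative [5]. Hence $\mu\le Ce^{-cN}$. Together with the claim, this gives

$$Z_m/Z_{m-1}\le C\mu^{p/\theta'}\mu^{1-p/\theta'}\le Ce^{-p|\Sigma|-cN},$$

which is (7).

Finally take $\theta=p$ and $T_0\le t\le2T_0$. The two terms $b=m\pm\frac12$ in $\Phi$ show that $(T_0/\pi)^2\le(m^2-\frac14)^{-1}$. Since $|b|<2m$, we get $b^2u^2\le18$. Hence

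$$\mathcal E(t)\le\sum_{l=3,5,\dots}\Big(\frac{19}{l^2+18}\Big)^m=O\big((19/27)^m\big),\qquad t\Phi'(t)\ge\frac{\Phi(t)}{19}\ge\frac\pi{38},\qquad\Phi(t)\le\pi .$$

For large $m$, criterion (12) therefore applies at $t=(1+C(19/27)^m)T_0$, with an absolute constant $C$. □
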